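# Sharp Componentwise Error Constants for Stationary Iteration with Singular M-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Higham and Knight bound the componentwise forward error of stationary iteration for a singular system using a constant $c(A)$ that can be infinite for M-matrices. We determine how far their bound can be improved, in the $\infty$-norm, for irreducible M-matrices scaled to have zero row and column sums. For every regular splitting with semiconvergent iteration matrix $G$, the best constant that can replace $c(A)$ is, within absolute factors, the mixing time of $G$ divided by $\|(I-G)^D\|_\infty$. For the Gauss-Seidel method on a symmetric matrix it is bounded independently of the dimension $n$ and the ordering. For SOR with $0<\omega<1$ on a general matrix it is $O(n/(1-\omega))$, and this order is attained in binary floating point arithmetic with rounding to nearest. Specifically, for $\omega=1-2^{-r}$, $r\ge3$, $n\ge9$ and unit roundoff $u\le(1-\omega)/n^2$, we construct a circulant system and a box of starting vectors for which the error never falls below $n/(400(1-\omega))$ times the level suggested by the conditioning. For a periodic convection-diffusion matrix the best constant is at least of order $n$ for every ordering and every $\omega\in(0,1]$. For each $\omega\in(1,2)$ it can grow exponentially with $n$, even for symmetric matrices.

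## 1. INTRODUCTION

Graph Laplacians, discrete Neumann problems and the balance equations of Markov chains all lead to consistent systems $Ax=b$ in which $A$ is a singular M-matrix. Higham and Knight [13] (see also [11, Chapter 17]) analyzed the solution of singular systems in floating point arithmetic by the iteration $Mx_{k+1}=Nx_k+b$, where $A=M-N$. Put

$$G=M^{-1}N,\qquad E=(I-G)^D(I-G),\qquad X=(I-G)^DM^{-1},$$

where the superscript $D$ denotes the Drazin inverse. They call a method componentwise forward stable if its error is at most a modest multiple of $u\|\,|X||A||x|\,\|$, where $u$ is the unit roundoff. Apart from a term in $\operatorname{null}(A)$, their analysis produces an expression of this form with $|X|$ replaced by

$$S=\sum_{k=0}^\infty|G^kEM^{-1}|.$$

They connect the two through the least constant $c(A)$ for which $S\le c(A)|X|$.

For a nonsingular M-matrix and the Gauss-Seidel method, $c(A)=1$ [12]. For a singular one, Higham and Knight observe that $c(A)$ can be infinite, even when $A$ is the Laplacian of a complete graph. They doubt that componentwise forward stability can be guaranteed for any important class of singular matrices and methods [13, Section 4].

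An entrywise comparison of $S$ with $|X|$ is more than the definition of stability requires. We study instead the least constant $c_*$ such that

$$\|Sw\|_\infty\le c_*\,\|\,|X|w\,\|_\infty\qquad\text{for all }w\ge0. \tag{1.1}$$

Clearly $c_*\le c(A)$, and $c_*\ge1$ because $X=\sum_kG^kEM^{-1}$. As Section 2 explains, $c_*$ is the best constant obtainable from an arbitrary componentwise bound $w$ on the local errors. Our results are for irreducible M-matrices with zero row and column sums, a form to which every irreducible singular M-matrix can be scaled.

In Section 3 we determine $c_*$, within absolute factors, for every semiconvergent regular splitting. In Section 4 we deduce two bounds for SOR:

- $c_*\le2020$ if $A$ is symmetric and $0<\omega\le1$;
- $c_*\le1010\,n/(1-\omega)$ for general $A$ if $0<\omega<1$.

The first bound supplies a stable class. For symmetric matrices the Gauss-Seidel method is componentwise forward stable, with the same dependence on the growth of the iterates as in [13], when the error is measured by the distance to the solution set. For the distance to the exact limit our bound has an extra factor $\log(1/u)$.

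Sections 5 and 6 show that these bounds cannot be improved in order or freed of their hypotheses. The main example is a travelling wave that decays in exact arithmetic but is reproduced forever by rounding to nearest. For $\omega=1-2^{-r}$ with $r\ge3$, and $u$ small enough, it attains the factor $n/(1-\omega)$. We also show that no ordering and no $\omega\in(0,1]$ removes the factor $n$ from $c_*$ for a periodic convection-diffusion matrix, and that every $\omega\in(1,2)$ can make $c_*$ exponentially large for a symmetric matrix.

Earlier unconditional stability results for the Gauss-Seidel method on singular matrices are normwise and assume property A [13, Section 7]; they extend work of Woźniakowski [18]. The later analyses of splitting methods in [3, 16, 19] concern nonsingular systems. The recent instability results in [8] concern the Kaczmarz method. We know of no earlier finite upper bound, or matching lower bound, for the constant in (1.1) on the classes above.

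Several of our tools come from the theory of Markov chains. Aldous [1] proved that for reversible chains in continuous time the mixing time is comparable with averaged notions of mixing. Aldous, Lovász and Winkler [2] related the averaged notions to the fundamental matrix, and Peres and Sousi [17] treated lazy reversible chains. Lemma 4.1 is a variant of this line of argument. A variant is needed because the Gauss-Seidel matrix is in general neither reversible nor lazy, even when $A$ is symmetric. Biased walks on a cycle are the standard examples in which averages converge faster than powers (see, for example, [5]), and they suggested the matrices in Theorems 5.1 and 6.1.

Throughout, $\|\cdot\|$ is the $\infty$-norm, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. Inequalities between vectors or matrices hold componentwise. We have not tried to optimize the absolute constants.

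## 2. THEORETICAL BACKGROUND

Let $A$ be an irreducible singular M-matrix of order $n\ge2$. Its left and right null spaces are spanned by positive vectors $y$ and $z$ [4], so $\operatorname{diag}(y)A\operatorname{diag}(z)$ has zero row and column sums. We call an irreducible M-matrix with $A\mathbf 1=A^T\mathbf 1=0$ *balanced*.

The splittings and the rounding error bound below transform with this scaling. Results for balanced matrices therefore hold in general with $\|v\|$ replaced by $\max_i|v_i|/z_i$. For a Markov chain $z$ is the stationary distribution, and this norm measures componentwise relative error. The balanced form is symmetric if $A$ is symmetric or if the chain is reversible.

Assume that $A$ is balanced and that the splitting is *regular*, by which we mean $M^{-1}\ge0$ and $N\ge0$. The main example is SOR with $0<\omega\le1$. Writing $A=D-L-U$ with $D$ diagonal and $L,U\ge0$ strictly lower and upper triangular, this is

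$$M=\omega^{-1}D-L,\qquad N=(\omega^{-1}-1)D+U. \tag{2.1}$$

The Gauss-Seidel method is the case $\omega=1$. Define

$$q=N\mathbf 1=M\mathbf 1,\qquad \nu=\mathbf 1^Tq>0,\qquad \mu=N^T\mathbf 1/\nu=M^T\mathbf 1/\nu .$$

Then $G$ is stochastic, $\mu$ is a probability vector, and $\mu^TG=\mu^T$. Since $\operatorname{null}(I-G)$ is spanned by $\mathbf 1$, the chain with transition matrix $G$ has exactly one closed class, the support of $\mu$.

We assume that $G$ is semiconvergent, that is, that $\lim G^k$ exists. This holds if $G_{jj}>0$ for some $j$ with $\mu_j>0$, which for (2.1) covers two cases.

- If $\omega<1$, then $G-(1-\omega)I=M^{-1}(U+(1-\omega)L)\ge0$.
- If $a_{ij}a_{ji}\ne0$ for some $i<j$, then $G_{jj}\ge(M^{-1})_{ji}n_{ij}>0$ and $\mu_j>0$.

We have $E=I-\mathbf 1\mu^T$, so $\|Ev\|\le\operatorname{osc}(v)\le2\|v\|$. Moreover,

$$G^kM^{-1}=G^kEM^{-1}+\frac{\mathbf 1\mathbf 1^T}{\nu},\qquad XA=E,\qquad AX=I-\frac{q\mathbf 1^T}{\nu},\qquad EX=X. \tag{2.2}$$

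As in [13, Section 4], the computed iterates satisfy

$$M\widehat x_{k+1}=N\widehat x_k+b-\xi_k,\qquad |\xi_k|\le cu\bigl(|M||\widehat x_{k+1}|+|N||\widehat x_k|+|b|\bigr). \tag{2.3}$$

For SOR, $c$ is of the order of the largest number of nonzeros in a row of $A$. Let $x$ be the limit of the exact iteration started from $x_0$, and let $e_m=x-\widehat x_m$. Then $Ee_0=e_0$ and

$$e_m=G^me_0+\sum_{k=0}^{m-1}G^kEM^{-1}\xi_{m-1-k}+\frac{\mathbf 1\mathbf 1^T}{\nu}\sum_{k=0}^{m-1}\xi_k . \tag{2.4}$$

The last term lies in $\operatorname{null}(A)$ and does not affect the distance to the solution set,

$$\delta(\widehat x_m)=\min\{\|\widehat x_m-x'\|:Ax'=b\}=\tfrac12\operatorname{osc}(e_m).$$

Note that $\delta(\widehat x_m)\le\|Ee_m\|\le2\delta(\widehat x_m)$. If $|\xi_k|\le w$ for $k<m$, then

$$\delta(\widehat x_m)\le\|G^me_0\|+\|Sw\|. \tag{2.5}$$

Conversely, choose $|\xi_k|=w$ with signs matching a suitable row of the matrices in (2.4). Then $\|Ee_m\|$ tends to $\|Sw\|$ as $m\to\infty$. Thus $\|Sw\|$ is the true worst-case effect of local errors bounded by $w$, and $c_*$ is the best constant relating this effect to $\|\,|X|w\,\|$.

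## 3. THE STABILITY CONSTANT

In this section $A$ is balanced, the splitting is regular, and $G$ is semiconvergent. We express $c_*$ in terms of

$$t=\min\{k\ge1:\|G^kE\|\le\tfrac12\},\qquad \kappa=\|(I-G)^D\|.$$

The integer $t$ is the usual total variation mixing time of $G$. From $1\le\|E\|\le\|I-G\|\kappa$ and $(I-G)^D=\sum_kG^kE$ we obtain

$$\tfrac12\le\kappa\le4t. \tag{3.1}$$

For $w\ge0$ write

$$\tau=\|\,|X|w\,\|,\qquad d=\mathbf 1^Tw/\nu .$$

By (2.4), $d$ is the largest drift along $\operatorname{null}(A)$ that errors bounded by $w$ can cause in one step. The following lemma shows that cancellation in $X$ cannot make $\tau$ much smaller than $d\kappa$ when $\kappa$ is large, however unevenly $w$ is distributed.

**LEMMA 3.1.** *For every $w\ge0$ we have $d\kappa\le5\tau+2d$.*

*Proof.* By continuity we may assume $w>0$. Let $\eta>0$ and

$$v=\bigl(\max_i(Xw)_i+\eta\bigr)\mathbf 1-Xw .$$

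Then $0<v\le(2\tau+\eta)\mathbf 1$, and $Av=dq-w$ by (2.2). The matrix $B=A+\operatorname{diag}(w_i/v_i)$ is a strictly diagonally dominant M-matrix, so $B^{-1}\ge0$. Also $Bv=dq$.

Given $\phi$ with $\|\phi\|\le1$, put $h=dB^{-1}N\phi$. Then $|h|\le dB^{-1}q=v$. Hence

$$Ah=dN\phi-s,\qquad\text{where } s_i=w_ih_i/v_i,\quad |s|\le w .$$

Multiplying by $X$ gives $Eh=d(I-G)^DG\phi-Xs$, so

$$d\,\|(I-G)^DG\phi\|\le2(2\tau+\eta)+\tau .$$

Let $\eta\to0$ and use $(I-G)^D=(I-G)^DG+E$. ∎

**THEOREM 3.2.** *For every semiconvergent regular splitting of a balanced matrix,*

$$\frac{t}{4\kappa}\le c_*\le4+\frac{28\,t}{\kappa}\le\frac{44\,t}{\kappa}.$$

*Proof.* For the lower bound take $w=q$. Since $M^{-1}\ge0$ and $M^{-1}q=\mathbf 1$, we have $|X|q\le|(I-G)^D|\mathbf 1$, so $\tau\le\kappa$. On the other hand,

$$Sq\ge\sum_{k\ge0}|G^kEM^{-1}N|\mathbf 1=\sum_{k\ge1}|G^kE|\mathbf 1 .$$

Because $G^{k+1}E=(G^kE)G$, the 1-norm of each row of $G^kE$ is nonincreasing in $k$. If $t\ge2$, some row of $G^{t-1}E$ has 1-norm greater than $1/2$. Hence $\|Sq\|\ge(t-1)/2$ in all cases. It follows that $t\le2\kappa c_*+1\le4\kappa c_*$, since $2\kappa c_*\ge1$.

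For the upper bound let $w\ge0$ and $S_0=\sum_{k<t}|G^kEM^{-1}|$. The identity $G^{jt+k}EM^{-1}=(G^tE)^jG^kEM^{-1}$ gives $\|Sw\|\le2\|S_0w\|$. We bound $S_0w$ in two ways.

First, $G^kEM^{-1}=G^k(I-G)X$, so $\|S_0w\|\le2t\tau$. If $\kappa\le7$, this is at most $14t\tau/\kappa$.

Second, since $G^kM^{-1}\ge0$, (2.2) gives

$$|G^kEM^{-1}|\le G^kEM^{-1}+2\,\mathbf 1\mathbf 1^T/\nu .$$

Summing over $k<t$ yields

$$0\le S_0w\le(I-G^t)Xw+2td\,\mathbf 1,$$

so $\|S_0w\|\le2\tau+2td$. If $\kappa\ge7$, Lemma 3.1 gives $d\le5\tau/(\kappa-2)\le7\tau/\kappa$.

In both cases $\|S_0w\|\le(2+14t/\kappa)\tau$, which proves the upper bound. The last inequality of the theorem follows from (3.1). ∎

In particular $c_*$ is always finite, unlike $c(A)$.

## 4. FORWARD ERROR ANALYSIS

We now bound $t/\kappa$ for SOR. The first step converts a bound on the $\mu$-average of the increments of the exact iteration into a bound in the $\infty$-norm, with no loss depending on $n$.

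**LEMMA 4.1.** *In the setting of Section 3, let $\beta\ge2$ be an integer such that*

$$\mu^T|G^k(I-G)\phi|\le\beta/k\qquad\text{whenever }k\ge1\text{ and }\|\phi\|\le1. \tag{4.1}$$

*Then $t\le36\beta\kappa$.*

*Proof.* Put $\ell=\lceil8\kappa\rceil\ge4$, $j=4\beta(\ell-1)$ and $m=j+\ell-1$. Given $\|\phi\|\le1$, let $\Phi$ be the componentwise maximum of $G^j\phi,\dots,G^m\phi$, so that $\|\Phi\|\le1$. For $0\le s<\ell$ we have $G^m\phi=G^sG^{m-s}\phi\le G^s\Phi$. Averaging over $s$ gives

$$G^m\phi\le(\mu^T\Phi)\mathbf 1+\frac1\ell(I-G^\ell)(I-G)^D\Phi\le\Bigl(\mu^T\Phi+\frac14\Bigr)\mathbf 1 .$$

Also $\Phi\le G^m\phi+\sum_{k=j}^{m-1}|G^k(I-G)\phi|$, so by (4.1)

$$\mu^T\Phi\le\mu^T\phi+(\ell-1)\beta/j=\mu^T\phi+\tfrac14 .$$

Therefore $G^mE\phi\le\frac12\mathbf 1$. Applying this to $\pm\phi$ gives

$$t\le m\le8(4\beta+1)\kappa\le36\beta\kappa. \qquad ∎$$

To verify (4.1) we use the seminorm $\|v\|_\mu=(\sum_i\mu_i|v_i|^2)^{1/2}$, which satisfies $\mu^T|v|\le\|v\|_\mu\le\|v\|$. We also use the theorem of Crouzeix and Palencia [6]: for a Hilbert space operator $T$ and a polynomial $f$, the norm of $f(T)$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $T$. In part (b) below, the sector containing the numerical range is the one found for eigenvalues by Dmitriev and Dynkin [9]. Bounding differences of powers through the numerical range goes back to Delyon and Delyon [7].

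**LEMMA 4.2.** *For SOR on a balanced matrix, (4.1) holds with*

(a) *$\beta=2$, if $A$ is symmetric and $0<\omega\le1$;*

(b) *$\beta=\lceil n/(2-2\omega)\rceil$, if $0<\omega<1$.*

*Proof.* (a) Let $v'=Gv$. For each $i$ we have

$$m_{ii}=\sum_jl_{ij}+\sum_jn_{ij},\qquad m_{ii}v_i'=\sum_jl_{ij}v_j'+\sum_jn_{ij}v_j .$$

Expanding the squares and summing over $i$ therefore gives

$$\sum_{i,j}l_{ij}(v_j'-v_i')^2+\sum_{i,j}n_{ij}(v_j-v_i')^2=\nu\bigl(\|v\|_\mu^2-\|v'\|_\mu^2\bigr).$$

By symmetry of $A$ the first sum is $v'^TAv'$. With $\mathcal E(v)=v^TAv/\nu$ we obtain

$$0\le\mathcal E(v')\le\|v\|_\mu^2-\|v'\|_\mu^2. \tag{4.2}$$

Next, $M(v-v')=Av$ gives the classical energy identity

$$v^TAv-v'^TAv'=(v-v')^T(M+M^T-A)(v-v').$$

Here $M+M^T-A=(2/\omega-1)D$, and $\nu\mu_i\le a_{ii}/\omega\le(2/\omega-1)a_{ii}$. Hence

$$\|v-v'\|_\mu^2\le\mathcal E(v)-\mathcal E(v'). \tag{4.3}$$

Now let $\|\phi\|\le1$. By (4.3) the numbers $\mathcal E(G^j\phi)$ are nonincreasing, and by (4.2) their sum over $j\ge1$ is at most 1. Thus $\mathcal E(G^j\phi)\le1/j$. By (4.2) the numbers $\|G^k(I-G)\phi\|_\mu$ are also nonincreasing. Summing (4.3) over steps $j,\dots,k$ then gives

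$$(k-j+1)\,\|G^k(I-G)\phi\|_\mu^2\le1/j\qquad(1\le j\le k).$$

Taking $j=\lceil k/2\rceil$ yields $\|G^k(I-G)\phi\|_\mu\le2/k$.

(b) Here $\mu>0$, and $G=(1-\omega)I+\omega Q$ with $Q$ stochastic and $\mu^TQ=\mu^T$. The nonnegative matrix $(\mu_iQ_{ij})$ has each row sum equal to the corresponding column sum. It is therefore a nonnegative combination $\sum_\gamma\theta_\gamma P_\gamma$ of adjacency matrices of simple directed cycles $\gamma$, loops included. For a complex vector $v$ with $\|v\|_\mu=1$,

$$\langle Qv,v\rangle_\mu=\sum_\gamma\theta_\gamma\,v^*P_\gamma v,\qquad \sum_\gamma\theta_\gamma\sum_{i\in\gamma}|v_i|^2=1 .$$

The numerical range of a cyclic permutation is the convex hull of its eigenvalues. So $\zeta=\langle Qv,v\rangle_\mu$ is a convex combination of roots of unity of order at most $n$. Since $\sin(\pi/n)\ge2/n$, all these roots satisfy

$$|\zeta|\le1,\qquad |1-\zeta|\le\frac n2(1-\operatorname{Re}\zeta),$$

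and by convexity so does $\zeta$. A point $\lambda=1-\omega+\omega\zeta$ of the numerical range of $G$ thus satisfies $1-|\lambda|^2\ge2\omega(1-\omega)(1-\operatorname{Re}\zeta)$, and hence

$$|1-\lambda|\le\frac{n(1-|\lambda|)}{2(1-\omega)} .$$

Since $\rho^k(1-\rho)\le1/(ek)$ on $[0,1]$ and $1+\sqrt2<e$, the Crouzeix-Palencia theorem gives $\|G^k(I-G)\phi\|_\mu\le n/(2(1-\omega)k)$. ∎

**THEOREM 4.3.** *Apply SOR to a consistent system with a balanced matrix, under hypothesis* (a) *or* (b) *of Lemma 4.2, and let $\beta$ be as given there. Then $c_*\le1010\beta$. In particular, $c_*\le2020$ in case* (a) *and $c_*\le1010\,n/(1-\omega)$ in case* (b).

*Suppose further that (2.3) holds, and let $\bar x$ satisfy $|x|\le\bar x$ and $|\widehat x_k|\le\bar x$ for $0\le k\le m$. With $\tau=\|\,|X||A|\bar x\,\|$,*

$$\delta(\widehat x_m)\le\Bigl(2^{1-\lfloor m/t\rfloor}+2020\,\frac{\beta cu}{\omega}\Bigr)\tau, \tag{4.4}$$

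$$\|x-\widehat x_m\|\le\Bigl(2^{1-\lfloor m/t\rfloor}+\Bigl(2020+936\,\frac mt\Bigr)\frac{\beta cu}{\omega}\Bigr)\tau. \tag{4.5}$$

*Proof.* Theorem 3.2 and Lemmas 4.1 and 4.2 give $c_*\le4+1008\beta\le1010\beta$. In case (b), $\beta\le n/(1-\omega)$.

Let $w=|A|\bar x$. Since $|M|+|N|\le(2/\omega-1)|A|$ and $|b|\le|A||x|$, we have $|\xi_k|\le(2cu/\omega)w$ for $k<m$. Also $e_0=XAe_0$, so $\|e_0\|\le2\tau$ and $\|G^me_0\|\le2^{1-\lfloor m/t\rfloor}\tau$. Now (4.4) follows from (2.5).

For (4.5) we must add the last term of (2.4), whose norm is at most $(2cu/\omega)md$. The zero column sums of $A$ give

$$w_1\le\sum_ja_{jj}\bar x_j=\tfrac12\mathbf 1^Tw .$$

By (2.2), $(AX)_{1j}=-q_1/\nu$ for $j\ne1$, and $q_1=a_{11}/\omega$. Hence

$$\frac{a_{11}d}{2\omega}\le\frac{q_1}{\nu}\sum_{j\ne1}w_j\le(|A||X|w)_1\le2a_{11}\tau,$$

so $d\le4\tau$. Lemmas 3.1 and 4.1 now give $d\le13\tau/\kappa\le468\beta\tau/t$, which proves (4.5). ∎

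Consider the Gauss-Seidel method on a symmetric balanced matrix. Take $\bar x=\theta|x|$, where $\theta\ge1$ bounds the componentwise growth of the iterates as in [13]. For $m\ge m_0=t\lceil\log_2(1/u)\rceil$, (4.4) becomes

$$\delta(\widehat x_m)\le(2+4040c)\,\theta u\,\|\,|X||A||x|\,\| .$$

This is componentwise forward stability with respect to the solution set, for every ordering and every consistent $b$. The dimension enters the constant only through $c$ and $\theta$. At $m=m_0$, (4.5) gives the same bound for $\|x-\widehat x_m\|$ with a further factor $O(\log(1/u))$, however slowly the iteration converges. The class includes the complete graph, for which $c(A)$ can be infinite.

## 5. LOWER BOUNDS IN FLOATING POINT ARITHMETIC

We now show that the factor $n/(1-\omega)$ in case (b) is produced by actual rounding errors. The arithmetic is binary with rounding to nearest, so the floating point numbers in $[1,2)$ are the multiples of $2u$. Each operation is rounded separately, and we assume no underflow.

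Let $C$ be the cyclic shift, $(Cv)_i=v_{i+1}$ with indices modulo $n$. For $\epsilon=2^{-r}$ define the balanced matrix

$$A=(1-\epsilon)I-(1-2\epsilon)C-\epsilon C^2=(I-C)\bigl((1-\epsilon)I+\epsilon C\bigr). \tag{5.1}$$

Take $b=0$ and $\omega=1-\epsilon$, so that $M=I-L$ and $N=\epsilon I+U$. We form $N\widehat x_k$ and then solve by forward substitution, accumulating each row from left to right. Multiplication by $\epsilon$ is exact, so a sweep overwrites, for $i=1,\dots,n$ in turn,

$$x_i\leftarrow F(x_i,x_{i+1},x_{i+2}),\qquad F(a,a',a'')=fl\Bigl(fl\bigl(\epsilon a+fl((1-2\epsilon)a')\bigr)+\epsilon a''\Bigr). \tag{5.2}$$

**THEOREM 5.1.** *Let $n\ge9$, $r\ge3$, $\omega=1-2^{-r}$ and $n^2u\le1-\omega$, and put $\ell=\lfloor(n-1)/4\rfloor$. There is a box in $\mathbb R^n$ with floating point vertices and sides of length $2u\lfloor\ell^2/4\rfloor/(1-\omega)$ with the following property. For every floating point starting vector in the box and every $m\ge0$, the iterates of (5.2) satisfy $|\widehat x_m|\le\frac76|x|$ and*

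$$\delta(\widehat x_m)\ge\frac{un^2}{72(1-\omega)}\ge\frac{n}{400(1-\omega)}\,u\,\|\,|X||A||x|\,\| .$$

*For this matrix and this $\omega$, $c_*\ge n/(324(1-\omega))$.*

*Proof.* *The rounded update.* For a multiple $v$ of $1/8$ with $0\le v\le n^2/8$, put

$$\psi(v)=\frac32+\frac{2u}{\epsilon}\,v .$$

This is a floating point number in $[3/2,7/4]$. When $F$ is applied to three such numbers, every value that is rounded lies in $[1,2)$. The number $3\epsilon/2$ is a multiple of $2u$, and $\epsilon\psi(v)=3\epsilon/2+2uv$.

Write $[\,\cdot\,]$ for the nearest integer, and suppose that none of $v$, $2v'$, $v''$ lies halfway between two integers. The three roundings in $F(\psi(v),\psi(v'),\psi(v''))$ give, in turn,

$$\psi(v')-3\epsilon-2u[2v'],\qquad \psi(v')-\tfrac32\epsilon+2u\bigl([v]-[2v']\bigr),$$

and

$$F(\psi(v),\psi(v'),\psi(v''))=\psi(v')+2u\bigl([v]-[2v']+[v'']\bigr). \tag{5.3}$$

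*The wave.* Let $(y_j)_{j\in\mathbb Z}$ be an integer sequence of period $n-1$ and minimum 0 whose first differences over one period are

$$1,2,\dots,\ell,\ \ell-1,\dots,1,0,\ -1,-2,\dots,-\ell,\ -(\ell-1),\dots,-1,0,$$

followed by $n-1-4\ell$ zeros. Its maximum is $\ell^2$, and its second differences $s_j=y_{j-1}-2y_j+y_{j+1}$ lie in $\{-1,0,1\}$. Define

$$v_j=y_j+\tfrac38s_j .$$

Then $0\le v_j\le\ell^2$ and $\max_jv_j-\min_jv_j\ge\ell^2-3/4$. There are no ties, and

$$[v_j]=y_j,\qquad [2v_j]=2y_j+s_j=y_{j-1}+y_{j+1}.$$

So (5.3) gives

$$F(\psi(v_{j-1}),\psi(v_j),\psi(v_{j+1}))=\psi(v_j)\qquad\text{for all }j.$$

Consequently a sweep maps the vector $(\psi(v_{i+m}))_{i=1}^n$ to $(\psi(v_{i+m+1}))_{i=1}^n$. This is immediate for $i\le n-2$. The last two rows use the new values $x_1=\psi(v_{m+2})$ and $x_2=\psi(v_{m+3})$. By periodicity these equal $\psi(v_{n+m+1})$ and $\psi(v_{n+m+2})$, which are the values required.

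*The box.* Let $p=\lfloor\ell^2/4\rfloor$. The same argument applies to $v_j+p$, since $\ell^2+p\le n^2/8$. The function $F$ is nondecreasing in each argument. Hence, if

$$\psi(v_{i+m})\le(\widehat x_m)_i\le\psi(v_{i+m}+p),\qquad i=1,\dots,n,$$

holds for $m=0$, it holds for every $m$. The case $m=0$ defines the box. The indices cover a full period, so, using $\ell\ge2$ and $\ell\ge n/6$,

$$\delta(\widehat x_m)\ge\frac u\epsilon\Bigl(\ell^2-\frac34-p\Bigr)\ge\frac{u\ell^2}{2\epsilon}\ge\frac{un^2}{72\epsilon}. \tag{5.4}$$

The entries of $\widehat x_m$ and of $x=(\mu^Tx_0)\mathbf 1$ lie in $[3/2,7/4]$, so $|\widehat x_m|\le\frac76|x|$.

*The condition number.* Here $0\le q\le\mathbf 1$ and $\nu=n-1$. Let $\|f\|\le1$ and $h=Xf$. By (2.2),

$$\|Ah\|\le1+\frac n{n-1}\le\frac{17}8 .$$

The inverse of the second factor in (5.1) has norm at most $1/(1-2\epsilon)\le4/3$, so $\|(I-C)h\|\le17/6$. Any two indices are at most $n/2$ apart on the cycle, and $h=Eh$. Hence $\|h\|\le\operatorname{osc}(h)\le17n/12$, and so $\|X\|\le3n/2$. Thus $\|\,|X||A||x|\,\|\le21n/4$, which gives the second displayed inequality of the theorem.

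Finally, each component involves three roundings of size at most $u$, so $|\xi_k|\le3u\mathbf 1$. Letting $m\to\infty$ in (2.5) and using (5.4) gives $\|S\mathbf 1\|\ge n^2/(216\epsilon)$. Dividing by $\|X\|\le3n/2$ gives the bound on $c_*$. ∎

In this example $c$ and the growth of the iterates are bounded by absolute constants. The observed error therefore matches (4.4) within an absolute factor, in $n$ and $1-\omega$ simultaneously.

For an illustration take IEEE single precision, $n=1025$ and $\omega=7/8$. By (5.4) the computed iterates never come within $2^{-6}\approx1.6\times10^{-2}$ of a solution, although $u\|\,|X||A||x|\,\|<3.3\times10^{-4}$ and the exact iteration converges.

At $\omega=1$ no bound in terms of $n$ is possible without symmetry. This needs only a period two limit cycle of the kind familiar from digital filters [14]. Let $\epsilon$ be a power of 2 with $4u\le\epsilon\le1/4$, and let

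$$A=\begin{bmatrix}1&-1&0\\0&1&-1\\-(1-\epsilon)&-\epsilon&1\end{bmatrix},\qquad b=0 .$$

Multiplying the first row by $1-\epsilon$ balances $A$ and changes neither $G$ nor $|X||A|$. The eigenvalues of $G$ are $0$, $1$ and $\epsilon-1$, so $G$ is semiconvergent. For the unscaled matrix, (2.2) gives $\|AX\|\le3$. The first two rows of $A$ then give $\|X\|\le6$, and so $\|\,|X||A||x|\,\|\le12\|x\|$.

Start the Gauss-Seidel method with $x_2=\psi(0)$ and $x_3=\psi(1/4)$. The calculation leading to (5.3) shows that each computed sweep interchanges these two values. Thus $\delta(\widehat x_m)=u/(4\epsilon)$ for all $m\ge1$, and this equals $1/16$ when $\epsilon=4u$.

## 6. ORDERING AND OVERRELAXATION

The examples in Section 5 use a particular ordering and a particular $\omega$. We next show that the factor $n$ in $c_*$ cannot be avoided by choosing these well, within the range $0<\omega\le1$. The results of this section concern $c_*$, that is, worst-case local errors. In both proofs the weight $w$ is a multiple of $|A|\mathbf 1$, which is the weight that arises for the solution $x=\mathbf 1$.

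**THEOREM 6.1.** *Let $A=4I-3C-C^T$, a periodic convection-diffusion matrix of order $n\ge8$. For SOR with any ordering of the unknowns and any $\omega\in(0,1]$,*

$$\|X\|\le\frac{5n}4,\qquad\|S\mathbf 1\|\ge\frac{n^2}{3200},\qquad c_*\ge\frac n{4000}.$$

*Proof.* We keep the cyclic numbering, and let $L$ contain the entries $-a_{jk}$ for which unknown $k$ is updated before unknown $j$. By Section 2, $G$ is semiconvergent. Each pair of neighbors contributes 1 or 3 to $\mathbf 1^TL\mathbf 1$, so

$$\nu\ge4n/\omega-3n\ge n/\omega,\qquad 0\le q_j\le4/\omega\le4\nu/n .$$

By (2.2), $\|AX\|\le5$. We have $A=(I-C)(3I-C^T)$, and $(3I-C^T)^{-1}$ is nonnegative with all row and column sums equal to $1/2$. As in Theorem 5.1, it follows that $\|X\|\le5n/4$.

We now construct an approximate eigenvector of $G$ for an eigenvalue on the unit circle. Put

$$\alpha=4\pi/\nu\le4\pi\omega/n,\qquad\lambda=e^{\mathrm i\alpha},\qquad\Delta=\alpha(3I-C^T)^{-1}q .$$

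Then $0\le\Delta_j\le8\pi/n\le\pi$ and $\sum_j\Delta_j=2\pi$. So $\phi_1=1$ and $\phi_{j+1}=e^{\mathrm i\Delta_j}\phi_j$ define a vector on the cycle.

Let $f=N\phi-\lambda M\phi$, and put $\vartheta_{j,j+1}=\Delta_j$, $\vartheta_{j,j-1}=-\Delta_{j-1}$ and $\vartheta_{jj}=0$. Then

$$\frac{f_j}{\lambda\phi_j}=\sum_kn_{jk}\bigl(e^{\mathrm i(\vartheta_{jk}-\alpha)}-1\bigr)+\sum_kl_{jk}\bigl(e^{\mathrm i\vartheta_{jk}}-1\bigr).$$

The terms linear in the angles sum to $\mathrm i(3\Delta_j-\Delta_{j-1}-\alpha q_j)=0$. The off-diagonal weights total 4 and their angles are at most $12\pi/n$ in modulus. The diagonal weight is at most $4/\omega$ and its angle has modulus $\alpha$. Using $|e^{\mathrm i\vartheta}-1-\mathrm i\vartheta|\le\vartheta^2/2$, we obtain

$$\|f\|\le(288+32)\pi^2/n^2<3200/n^2 .$$

Since $M^{-1}f=G\phi-\lambda\phi$, the following series telescopes:

$$\sum_{k\ge0}\lambda^{-k-1}G^kEM^{-1}f=-E\phi .$$

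Hence $\|E\phi\|\le\|f\|\,\|S\mathbf 1\|$.

The points $\phi_j$ go once round the unit circle in steps of at most $\pi$, so $\sum_j\theta_j\phi_j=0$ for some convex weights $\theta_j$. For every complex $\zeta$ we then have $\sum_j\theta_j|\phi_j-\zeta|^2=1+|\zeta|^2\ge1$. Taking $\zeta=\mu^T\phi$ gives $\|E\phi\|\ge1$, and so $\|S\mathbf 1\|\ge n^2/3200$. The bound on $c_*$ follows from (1.1) with $w=\mathbf 1$. ∎

Finally we show that the restriction $\omega\le1$ in the symmetric case is sharp. The mechanism is exponential growth in the triangular solve, which Hammarling and Wilkinson [10] exhibited for nonsymmetric matrices.

**THEOREM 6.2.** *Let $1<\omega<2$, $\eta=(\omega-1)/2$ and $\rho=2\omega/(1+\omega)>1$. Let $A$ be the Laplacian of the path on $n$ vertices with weight $\eta^i$ on the edge $(i,i+1)$. For SOR in the natural ordering, $G$ is semiconvergent and*

$$c_*\ge\frac{(2-\omega)^2}{48n}\bigl(\rho^{n-1}-1\bigr).$$

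*Proof.* For symmetric positive semidefinite $A$, the matrix $G$ is semiconvergent whenever $M+M^T-A$ is positive definite [15]. Here $M+M^T-A=(2/\omega-1)D$, so this applies. The formula $E=I-\mathbf 1\mu^T$ and the identities (2.2) remain valid, with

$$\nu=(1/\omega-1/2)\operatorname{tr}D,$$

although $\mu$ and $q$ may now have negative entries. Both $|M\mathbf 1|$ and $|M^T\mathbf 1|$ are bounded by $D\mathbf 1/\omega$. In particular $\|\mu\|_1\le\sigma$, where $\sigma=2/(2-\omega)$.

Take $w=D\mathbf 1$. Let $y$ be $a_{11}$ times the first column of $M^{-1}$. Then $y_1=\omega$ and $y_i\ge\omega y_{i-1}/(1+\eta)=\rho y_{i-1}$. The term $k=0$ of $S$ therefore gives

$$\|Sw\|\ge\|Ey\|\ge\tfrac12\operatorname{osc}(y)\ge\tfrac12(\rho^{n-1}-1).$$

Now let $|f|\le w$ and $h=Xf$. By (2.2), $|Ah|\le(1+\sigma)w\le2\sigma w$. Summing rows $i+1,\dots,n$, and using $\eta<1/2$, we find

$$\eta^i|h_{i+1}-h_i|\le2\sigma\sum_{j>i}a_{jj}\le2\sigma\,\frac{1+\eta}{1-\eta}\,\eta^i\le6\sigma\eta^i .$$

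Since $\mu^Th=0$ and $\mu^T\mathbf 1=1$, it follows that $\|h\|\le\sigma\operatorname{osc}(h)\le6\sigma^2n$. Thus $\|\,|X|w\,\|\le24n/(2-\omega)^2$, and the result follows from (1.1). ∎
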